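\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{Remark}{Remark}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Transfer Learning for Linear Discriminant Analysis\\ with a Growing Number of Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
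\maketitle

\begin{abstract}
This paper determines how many domains the asymptotic theory of transfer linear discriminant analysis can accommodate. In a spiked covariance model with a shared classification signal, Zhang, Fan, Luo and Hu obtained a deterministic equivalent for the Gaussian-calibrated error when the number $K$ of domains and the transfer weights are fixed. We let $K$ grow with the dimension $p$ and prove that their formula holds simultaneously for all weights and intercepts, at the optimal rate $\sqrt{K/p}$. With a common covariance matrix and finite fourth moments, this uniform approximation is valid if and only if $K=o(p)$. With domain-specific covariance matrices, it is valid if and only if $K=o(p)$ and the noise satisfies an explicit tail condition, for which six moments suffice. In this range the plug-in weights come within $O_p(K/p)$ of the best weights in hindsight, and no selection rule has a better worst-case order. When $K$ is at least proportional to $p$, the oracle error remains attainable under a common covariance matrix, but under heterogeneous covariance matrices every linear classifier can miss it by an absolute constant.
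\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) goes back to \citet{Fisher} and is still a standard tool for separating two classes. Its direction is the mean difference multiplied by the inverse covariance matrix. Neither factor can be estimated accurately when the dimension $p$ is of the order of the sample size, and the naive rule then deteriorates \citep{BL}. Random matrix theory gives precise error formulas for regularized versions of the rule \citep{DW}, including approximations with finite-sample bounds \citep{ZPYH}. For the spiked model of \citet{Johnstone}, a rule that corrects the sample spectrum was analyzed by \citet{LLBZP}.

When labeled observations from the population of interest are scarce, one can borrow from related populations. \citet{ZAL} combine ridge discriminant directions from several domains under a random-effects model. \citet{TCP} and \citet{NC} compute limiting errors for multi-task Gaussian mixtures. These analyses keep the number of domains fixed as the dimension grows.

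Our starting point is the work of \citet{ZFLH}. They write the mean difference in each of $K$ domains as a shared vector plus a random deviation, and they take a weighted sum of spectrally corrected discriminant directions. Their main results, Theorems~2 and~4 of that paper, give a deterministic equivalent for the Gaussian-calibrated error under homogeneous and heterogeneous spiked covariance matrices. From it they derive oracle weights and consistent estimators of them. The number $K$ and the weight vector are fixed, and no rate is given.

A study with many sites need not be close to this limit. The formula involves a $K\times K$ matrix whose entries fluctuate at the scale $p^{-1/2}$, so an entrywise argument reaches at best $K=o(\sqrt p)$. The weights are also chosen from the data, and an optimizer over $\R^K$ can exploit these fluctuations. Finally, one exceptional observation in one domain can displace a leading sample eigenvector.

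The main contribution of this paper is the exact range of $K$ in which the deterministic equivalent holds uniformly in the weights. The range is $K=o(p)$, together with a necessary and sufficient tail condition in the heterogeneous case, and the approximation error is of exact order $\sqrt{K/p}$. The plug-in weights of \citet{ZFLH} have regret $O_p(K/p)$, which is minimax optimal. For fixed $K$, and with no assumption beyond theirs, this gives the rates $p^{-1/2}$ and $p^{-1}$. Past the threshold the two covariance settings separate: the oracle error can still be attained in the first, but not in the second.

The proofs treat the estimation errors of all domains as columns of one matrix and show that its Gram matrix is nearly diagonal in spectral norm. The main step is to prove, under four moments, that the random part of a sample spike eigenvector is close to a vector with well-behaved quadratic forms. This allows us to apply the barrier method of \citet{BSS}, in the randomized form of \citet{SV} and \citet{CT}, and to avoid logarithmic losses. Our single-sample estimates are versions of the isotropic Marchenko--Pastur laws of \citet{HLNV} and \citet{BEKYY}. Those papers assume more moments, so we prove what we need. The limiting eigenvector overlaps are classical \citep{Paul}.

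Section~\ref{sec:main} describes the model and treats the homogeneous and heterogeneous cases in Subsections~\ref{sec:homo} and~\ref{sec:hetero}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} discusses what remains open. The Appendix contains the proofs.

\paragraph{Notation.}
We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The coordinate vectors are $e_j$, the standard normal distribution function is $\Phi$, and $\avg$ is an arithmetic mean. Limits are taken as $p\to\infty$. Parameters may vary with $p$, except for the constant $C_0>1$ and the set $\cL$ introduced below.

\section{Transfer learning with many domains}\label{sec:main}

There are $K=K_p\ge2$ domains, and domain $K$ is the target. Domain $k$ has $n_{k,\pm}$ observations from class $\pm$, with mean $\mu_{\pm,k}$ and covariance matrix $\Sigma_k$. Put $n_k=n_{k,+}+n_{k,-}$ and $\mu_k=\mu_{+,k}-\mu_{-,k}$, and let $\wh\mu_{\pm,k}$ and $\wh\mu_k$ be the sample versions.

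\begin{assumption}\label{a1}
Each observation has the form $\mu_{\pm,k}+\Sigma_k^{1/2}z$. All coordinates of all the vectors $z$ are independent, and within a domain they have a common law. This law belongs to a fixed finite set $\cL$ of laws with mean $0$, variance $1$ and finite fourth moment.
\end{assumption}

\begin{assumption}\label{a2}
We have $\mu_k=\bar\mu+\delta_k$, where $\bar\mu$ is deterministic and $\|\bar\mu\|\le C_0$. The $\delta_k$ are independent of each other and of the noise. The coordinates of $\delta_k$ are i.i.d.\ with mean $0$, variance $\alpha_k^2/p$ and fourth moment at most $C_0/p^2$.
\end{assumption}

\begin{assumption}\label{a3}
For every $k$, $1/C_0\le p/n_{k,\pm}\le C_0$.
\end{assumption}

Let $\Sigma=\sigma^2(I+\sum_j\lambda_jv_jv_j\T)$ with orthonormal $v_j$. We call the pair $(\Sigma,\gamma)$ \emph{regular} if there are at most $C_0$ spikes $\lambda_j$ and
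\[
\sigma^2,\ 1+\lambda_j\in[1/C_0,C_0],\qquad |\lambda_j|\ge\sqrt\gamma+1/C_0,\qquad |\lambda_i-\lambda_j|\ge1/C_0\quad(i\ne j).
\]
The parameters of $\Sigma_k$ are written $\sigma_k,\lambda_{j,k},v_{j,k}$. As in \citet{ZFLH}, the numbers $\sigma_k$ and $\lambda_{j,k}$ are treated as known.

We now recall their classifier. Domain $k$ uses a sample covariance matrix $S_k$, centered within each class of each domain and based on $p/\gamma_k$ observations. The two choices of $S_k$ are specified in the subsections below. If $\lambda_{j,k}$ is the $i$th largest positive spike, let $\wh v_{j,k}$ be a unit eigenvector for the $i$th largest eigenvalue of $S_k$. Negative spikes are matched with the smallest eigenvalues in the same way. For $w\in\R^K$ set
\[
\wh\Sigma_k=\sigma_k^2\Big(I+\sum_j\lambda_{j,k}\wh v_{j,k}\wh v_{j,k}\T\Big),\qquad
\wh d(w)=\sum_kw_k\wh\Sigma_k^{-1}\wh\mu_k .
\]
A target observation $x$ is classified by the sign of $\wh d(w)\T\{x-(\wh\mu_{+,K}+\wh\mu_{-,K})/2\}+t$. Let $\eta_{k,\pm}=\wh\mu_{\pm,k}-\mu_{\pm,k}$ and
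\[
U(w)=\wh d(w)\T\mu_K,\qquad T(w)=\wh d(w)\T(\eta_{K,+}+\eta_{K,-}),\qquad V(w)=\wh d(w)\T\Sigma_K\wh d(w).
\]
The Gaussian-calibrated error is
\begin{equation}\label{err}
\Err(w,t)=\frac12\sum_\pm\Phi\bigg(-\frac{U(w)\pm\{2t-T(w)\}}{2\sqrt{V(w)}}\bigg),
\end{equation}
with the value $1/2$ if $\wh d(w)=0$. For Gaussian test data with equal priors, it is the conditional misclassification probability.

To state the deterministic equivalent, define
\begin{gather*}
\tau_k=\frac p{n_{k,+}}+\frac p{n_{k,-}},\qquad \Delta_K=\frac p{n_{K,+}}-\frac p{n_{K,-}},\qquad \nu_k=\alpha_k^2+\sigma_k^2\tau_k,\\
a_{j,k}=\frac{\lambda_{j,k}^2-\gamma_k}{\lambda_{j,k}(\lambda_{j,k}+\gamma_k)},\qquad b_{j,k}=\frac{\lambda_{j,k}}{1+\lambda_{j,k}},\qquad m_{j,k}=\bar\mu\T v_{j,k},\\
h_k=\sigma_k^{-2}\Big(\bar\mu-\sum_ja_{j,k}b_{j,k}m_{j,k}v_{j,k}\Big),\qquad
\omega_k=\sigma_k^{-4}\sum_ja_{j,k}(1-a_{j,k})b_{j,k}^2m_{j,k}^2 .
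\end{gather*}
With $h(w)=\sum_kw_kh_k$, let the vector $u$ and the symmetric matrix $A$ be given by
\begin{equation}\label{uA}
u\T w=\bar\mu\T h(w)+\frac{w_K\alpha_K^2}{\sigma_K^2},\qquad
w\T Aw=h(w)\T\Sigma_Kh(w)+\sigma_K^2\Big\{\Omega(w)+\sum_k\frac{w_k^2\nu_k}{\sigma_k^4}\Big\}.
\end{equation}
The quadratic form $\Omega\ge0$ depends on the case. The deterministic equivalent and its minimum, the \emph{oracle error}, are
\[
\cE(w,t)=\frac12\sum_\pm\Phi\bigg(-\frac{u\T w\pm(2t-w_K\Delta_K)}{2\sqrt{w\T Aw}}\bigg),\qquad
\cE^*=\Phi\Big(-\tfrac12\sqrt{u\T A^{-1}u}\Big).
\]
We study
\[
D_p=\sup_{w\ne0,\ t\in\R}|\Err(w,t)-\cE(w,t)|.
\]

The plug-in estimators of \citet{ZFLH} also have a common form in the two cases. Put
\[
\cA(M)=\avg_{k\ne l}\wh\mu_k\T M\wh\mu_l,\qquad
\wh\nu_k=\wh\mu_k\T\big(\wh\mu_k-\avg_{l:\,l\ne k}\wh\mu_l\big),\qquad M(w)=\sum_kw_k\wh\Sigma_k^{-1}.
\]
For a target spike $j$, obtain $M_j(w)$ from $M(w)$ by substituting $\sigma_K^{-2}(1-a_{j,K}b_{j,K})I$ for each $\wh\Sigma_k^{-1}$ whose $S_k$ uses target data. Then
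\begin{align*}
\wh u\T w&=\cA(M(w))+w_K(\wh\nu_K/\sigma_K^2-\tau_K),\\
w\T\wh Aw&=\sigma_K^2\Big\{\cA(M(w)^2)+\sum_j\frac{\lambda_{j,K}}{a_{j,K}}\cA\big(M_j(w)\wh v_{j,K}\wh v_{j,K}\T M_j(w)\big)+\sum_k\frac{w_k^2\wh\nu_k}{\sigma_k^4}\Big\},
\end{align*}
and the plug-in rule uses $\wh w=\wh A^{-1}\wh u$ and $\wh t=\wh w_K\Delta_K/2$.

\begin{Remark}
Expanding \eqref{uA} gives the vectors and matrices of \citet{ZFLH}, with the actual dimension-to-sample-size ratios in place of their limits. For fixed $K$ this changes $\cE$ by $o(1)$. Their assumptions, with noise laws that do not depend on $p$, imply ours for large $p$.
\end{Remark}

\subsection{Homogeneous covariance case}\label{sec:homo}

Here every $S_k$ is the matrix pooled over all domains, so $\gamma_k=p/\sum_ln_l$, and $\Omega(w)=\omega_K(\sum_kw_k)^2$. This is the TLDA-O classifier.

\begin{assumption}\label{a4}
The matrices $\Sigma_1,\dots,\Sigma_K$ are equal, and $(\Sigma_K,p/\sum_ln_l)$ is regular.
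\end{assumption}

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a4}, the TLDA-O classifier has the following properties.
\begin{enumerate}
\item[(a)] If $K=o(p)$, then $D_p=O_p(\sqrt{K/p})$.
\item[(b)] For arbitrary $K$ and any deterministic subspaces $\mathcal W_p\subset\R^K$ of bounded dimension,
\[
\sup_{0\ne w\in\mathcal W_p,\ t\in\R}|\Err(w,t)-\cE(w,t)|=O_p(p^{-1/2}).
\]
\end{enumerate}
\end{theorem}

\begin{Remark}
Theorem~2 of \citet{ZFLH} is the convergence to zero for fixed $K$, fixed $w$ and $t=0$. Part (b) removes every restriction on $K$ from that statement. Part (a) also covers weights that depend on the training data in an arbitrary way.
\end{Remark}

The cost of estimating the weights is of the order of the square of the approximation error.

\begin{theorem}\label{t2}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold, $K=o(p)$ and $\liminf u\T A^{-1}u>0$. Then $\wh A$ is positive definite with probability tending to one, and
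\begin{equation}\label{regret}
\Err(\wh w,\wh t)-\inf_{w,t}\Err(w,t)=O_p(K/p),\qquad \Err(\wh w,\wh t)-\cE^*=O_p(\sqrt{K/p}).
\end{equation}
\end{theorem}

For larger $K$, it is enough to shrink the target mean difference toward the average of the sources.

\begin{proposition}\label{p1}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold, $K\to\infty$ at any speed and $\liminf u\T A^{-1}u>0$. Let $\widetilde w_K=1-\sigma_K^2\tau_K/\wh\nu_K$ and $\widetilde w_k=(1-\widetilde w_K)/(K-1)$ for $k<K$. Then $\Err(\widetilde w,\widetilde w_K\Delta_K/2)-\cE^*\to0$ in probability.
\end{proposition}

\subsection{Heterogeneous covariance case}\label{sec:hetero}

Now $S_k$ uses domain $k$ alone, so $\gamma_k=p/n_k$, and $\Omega(w)=\sum_k\omega_kw_k^2$. This is the TLDA-E classifier. No relation between the spike directions of different domains is assumed.

\begin{assumption}\label{a5}
For every $k$, the pair $(\Sigma_k,p/n_k)$ is regular.
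\end{assumption}

\begin{assumption}\label{a6}
For every $x>0$ and every variable $z$ with law in $\cL$, $Kp^2\,\PP(|z|>x\sqrt p)\to0$.
\end{assumption}

\begin{Remark}
Assumption~\ref{a6} holds if $\E|z|^q<\infty$ and $K=O(p^{q/2-2})$. It therefore follows from Assumption~\ref{a1} when $K$ is bounded, and from six moments when $K=O(p)$.
\end{Remark}

\begin{theorem}\label{t3}
Suppose that Assumptions~\ref{a1}--\ref{a3}, \ref{a5} and~\ref{a6} hold and $K=o(p)$. Then the TLDA-E classifier satisfies $D_p=O_p(\sqrt{K/p})$.
\end{theorem}

\begin{theorem}\label{t4}
Under the conditions of Theorem~\ref{t3}, if $\liminf u\T A^{-1}u>0$, then the conclusions of Theorem~\ref{t2} hold for the TLDA-E classifier.
\end{theorem}

\begin{Remark}
Theorem~\ref{t3} contains Theorem~4 of \citet{ZFLH}. The proof of Theorems~\ref{t2} and~\ref{t4} also gives $\|A^{1/2}(\wh w-A^{-1}u)\|=O_p(\sqrt{K/p})$, which quantifies their consistency results for the weights and extends them to growing $K$.
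\end{Remark}

\section{Lower bounds}\label{sec:lower}

We first show that the conditions and the rate of Theorems~\ref{t1}(a) and~\ref{t3} cannot be improved. Let $\mathcal M_0$ be the model with $\Sigma_k=I$, $\bar\mu=0$, $\delta_k\sim N(0,I/p)$, $\mu_{\pm,k}=\pm\mu_k/2$ and $n_{k,\pm}=2p$. It belongs to both covariance cases, and the two classifiers coincide in it.

\begin{theorem}\label{t5}
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that in $\mathcal M_0$, for every noise law and every $K\ge2$,
\[
\PP\big(D_p\ge c\min\{1,\sqrt{K/p}\}\big)\ge3/4 .
\]
\item[(b)] If $K=o(p)$ and Assumption~\ref{a6} fails, then some sequence of models satisfies Assumptions~\ref{a1}--\ref{a3} and~\ref{a5}, for a suitable $C_0$, and has $\limsup\PP(D_p\ge1/4)>0$ for TLDA-E.
\end{enumerate}
\end{theorem}

Together with the upper bounds, this gives a characterization.

\begin{corollary}
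Fix $\cL$ and the sequence $K_p$. For TLDA-O, $D_p\to0$ in probability for all models satisfying Assumptions~\ref{a1}--\ref{a4} with some $C_0$ if and only if $K=o(p)$. For TLDA-E, $D_p\to0$ in probability for all models satisfying Assumptions~\ref{a1}--\ref{a3} and~\ref{a5} with some $C_0$ if and only if $K=o(p)$ and Assumption~\ref{a6} holds.
\end{corollary}

The next result shows that other methods of choosing the weights meet the same limits.

\begin{theorem}\label{t6}
Let the noise be Gaussian.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that in $\mathcal M_0$, for large $p$ and $2\le K\le p$, every $(\check w,\check t)$ computed from the training data satisfies
\[
\PP\Big(\Err(\check w,\check t)-\inf_{w,t}\Err(w,t)\ge cK/p\Big)\ge1/2 .
\]
\item[(b)] For each $\kappa\in(0,1]$ there is a $C_0$ such that, for large $p$ and $K\ge\kappa p$, some finite family of models satisfies Assumptions~\ref{a1}--\ref{a3} and~\ref{a5} and has the following properties. In each model there is a deterministic $w$ for which TLDA-E satisfies
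\[
\max\{\cE(w,0),\ \E\Err(w,0)\}\le\Phi(-1/2)+1/400 .
\]
Every linear classifier computed from the training data has expected error at least $\Phi(-1/2)+1/200$ in one of the models.
\end{enumerate}
\end{theorem}

\begin{Remark}
The order $K/p$ agrees with the rate of linear aggregation in regression \citep{Tsybakov}. Part (b) applies to all linear classifiers, whether or not they are weighted sums of local directions. It shows that Proposition~\ref{p1} has no heterogeneous counterpart. For Gaussian noise, the plug-in rule thus attains the heterogeneous oracle error throughout the range of $K$ in which any linear rule can be guaranteed to do so.
\end{Remark}

\section{Conclusion}\label{sec:concl}

The deterministic equivalent of \citet{ZFLH} describes all weighted transfer classifiers at once precisely when $K=o(p)$, subject to a tail condition if covariance matrices are estimated domain by domain. Its accuracy is $\sqrt{K/p}$, and learning the weights costs $K/p$. Both orders are optimal.

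Three features of the original setting have been retained: the criterion is Gaussian-calibrated, the spike strengths and noise levels are known, and each domain has boundedly many spikes. It would be useful to relax them. It also remains to find the smallest error that data-driven weights can achieve in the heterogeneous case when $K/p$ has a positive limit.

\begin{thebibliography}{99}\small
\bibitem[Bai and Silverstein(2004)]{BS} Bai, Z.~D. and Silverstein, J.~W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.
\bibitem[Batson et~al.(2012)]{BSS} Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\bibitem[Bickel and Levina(2004)]{BL} Bickel, P.~J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli} 10, 989--1010.
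\bibitem[Bloemendal et~al.(2014)]{BEKYY} Bloemendal, A., Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, no.~33.
\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{CT} Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 847--889.
\bibitem[Dobriban and Wager(2018)]{DW} Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 247--279.
\bibitem[Fisher(1936)]{Fisher} Fisher, R.~A. (1936). The use of multiple measurements in taxonomic problems. \emph{Ann. Eugenics} 7, 179--188.
\bibitem[Hachem et~al.(2013)]{HLNV} Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 36--63.
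\bibitem[Johnstone(2001)]{Johnstone} Johnstone, I.~M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.
\bibitem[Li et~al.(2022)]{LLBZP} Li, H., Luo, W., Bai, Z., Zhou, H. and Pu, Z. (2022). Spectrally-corrected and regularized linear discriminant analysis for spiked covariance model. arXiv:2210.03859.
\bibitem[Nguyen and Couillet(2023)]{NC} Nguyen, M.-T. and Couillet, R. (2023). Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. arXiv:2303.02048.
\bibitem[Paul(2007)]{Paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.
\bibitem[Srivastava and Vershynin(2013)]{SV} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.} 41, 3081--3111.
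\bibitem[Tiomoko et~al.(2021)]{TCP} Tiomoko, M., Couillet, R. and Pascal, F. (2021). PCA-based multi task learning: a random matrix approach. arXiv:2111.00924.
\bibitem[Tsybakov(2003)]{Tsybakov} Tsybakov, A.~B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.
\bibitem[Yin et~al.(1988)]{YBK} Yin, Y.~Q., Bai, Z.~D. and Krishnaiah, P.~R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78, 509--521.
\bibitem[Zhang et~al.(2025a)]{ZAL} Zhang, H., Auddy, A. and Li, H. (2025a). Transfer learning via regularized linear discriminant analysis. arXiv preprint.
\bibitem[Zhang et~al.(2025b)]{ZPYH} Zhang, Y., Pu, Z., Yan, L. and Hu, J. (2025b). Structural effect and spectral enhancement of high-dimensional regularized linear discriminant analysis. arXiv:2507.16682.
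\bibitem[Zhang et~al.(2026)]{ZFLH} Zhang, Y., Fan, Y., Luo, W. and Hu, J. (2026). Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936.
\end{thebibliography}

\appendix
\section{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $C_0$ and $\cL$. We write $\varrho=\sqrt{K/p}$ and $\eps_k=\wh\mu_k-\bar\mu=\delta_k+\eta_{k,+}-\eta_{k,-}$. If $y$ has independent centered coordinates with fourth moments at most $L$, then
\begin{equation}\label{basic}
\E|v\T y|^4\le CL\|v\|^4,\qquad \Var(y\T Qy)\le CL\|Q\|_F^2 .
\end{equation}
We use these standard bounds, also conditionally, without further mention.

\subsection{Proofs of Theorems~\ref{t1} and~\ref{t3}}

We begin with five lemmas. Call a random vector $y\in\R^p$ \emph{$L$-diffuse} if
\begin{equation}\label{diffuse}
\E\big(y\T Qy-Lp^{-1}\tr Q\big)_+^2\le Lp^{-2}\|Q\|_F^2\qquad\text{for all }Q\succeq0,
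\end{equation}
and \emph{diffuse} if this holds with $L\le C$. By \eqref{basic}, the vectors $\delta_k$ and $\eta_{k,\pm}$ are diffuse.

\begin{lemma}\label{l1}
Let $Y$ have $K$ independent $L$-diffuse columns, and let $W$ be a deterministic $p\times d$ matrix. Then $\E\|W\T Y\|^2\le C_L\|W\|^2(d+K)/p$.
\end{lemma}

\begin{proof}
We adapt the barrier argument of \citet{BSS} and \citet{SV}. Assume $\|W\|=1$, and let $x_1,\dots,x_K$ be the columns of $\sqrt p\,W\T Y$. Each column $x$ satisfies
\begin{equation}\label{xd}
\E(x\T Qx-L\tr Q)_+^2\le L\|Q\|_F^2,\qquad \E(x\T Qx)^2\le C_L(\tr Q)^2\qquad(Q\succeq0).
\end{equation}
Suppose that a deterministic $d\times d$ matrix $H$ and a number $s$ satisfy
\begin{equation}\label{barrier}
H\prec sI,\qquad \tr(sI-H)^{-1}\le1/(4L).
\end{equation}
Put $R_t=((s+t)I-H)^{-1}$ and, for $t>0$,
\[
q_1(t)=x\T R_tx,\qquad q_2(t)=\frac{x\T R_t^2x}{\tr R_0-\tr R_t}.
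\]
Both functions are continuous and decrease to zero. Let $t_*$ be the least $t\ge1$ at which both are at most $1/2$. At $t=t_*$ we have $H+xx\T\prec(s+t)I$, and the Sherman--Morrison formula gives
\[
\tr\big((s+t)I-H-xx\T\big)^{-1}=\tr R_t+\frac{x\T R_t^2x}{1-q_1(t)}\le\tr R_0 .
\]
Hence $(H+xx\T,s+t_*)$ again satisfies \eqref{barrier}.

Since $L\tr R_t\le1/4$, \eqref{xd} gives $\PP(q_1(t)>1/2)\le16L\tr R_t^2$. The integral of this bound over $t>0$ is $16L\tr R_0\le4$. Since $\tr R_0-\tr R_t\ge t\tr R_t^2$, \eqref{xd} also gives $\PP(q_2(t)>1/2)\le C_L/t^2$. Therefore $\E t_*\le C_L$. Start from $H=0$ and $s=4Ld$, and add the columns one at a time, conditioning on the earlier ones. This yields $\E\|\sum_kx_kx_k\T\|\le4Ld+C_LK$.
\end{proof}

For the next lemma, $Z$ is an $n\times p$ matrix with independent entries whose laws lie in $\cL$, and $\gamma=p/n\le C_0$. Let $B=Z\T Z/n$, and put $z_f=Z\T f/\sqrt n$ for $f\in\R^n$. Let $F$ be the Marchenko--Pastur law with ratio $\gamma$ and edges $\gamma_\pm=(1\pm\sqrt\gamma)^2$. Its Stieltjes transform $m(\zeta)$ and $\beta=1/(1+\gamma m)$ satisfy
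\begin{equation}\label{mp}
(\beta-\zeta)m=1,\qquad 1-\beta=\gamma\int\frac{x}{x-\zeta}\,dF(x).
\end{equation}
By \emph{test functions} we mean real smooth functions supported in a fixed compact interval, with a fixed bound on the derivatives of each order. Constants may depend on these bounds.

\begin{lemma}\label{l2}
Let $g$ be a test function, and let $v,v'\in\R^p$ and $f,f'\in\R^n$ be deterministic unit vectors.
\begin{enumerate}
\item[(a)] $\E|v\T g(B)v'-v\T v'\int g\,dF|^2\le C/n$.
\item[(b)] $\E|z_f\T g(B)v|^2\le C/n$.
\item[(c)] If the entries of $f$ and $f'$ are $O(n^{-1/2})$, then $\E|z_f\T g(B)z_{f'}-\gamma f\T f'\int xg(x)\,dF(x)|^2=O(1/n)$.
\item[(d)] If $\int g\,dF=0$, then $g(B)v=y+r$, where $y$ and $r$ are functions of $Z$, $y$ is diffuse, and $\E\|r\|^2\le C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Helffer--Sj\"ostrand formula gives $g(x)=\int(x-\zeta)^{-1}\pi_g(d\zeta)$. Here $\pi_g$ is a complex measure on a bounded subset of $\mathbb C\setminus\R$ with $\int|\operatorname{Im}\zeta|^{-l}|\pi_g|(d\zeta)\le C_l$ for every $l\ge0$. By Minkowski's inequality, it suffices to prove (a)--(c) for $G=(B-\zeta)^{-1}$, with constants that grow polynomially in $1/|\operatorname{Im}\zeta|$. We allow such constants in this proof and take $\operatorname{Im}\zeta>0$.

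Let $z_i$ be the $i$th row of $Z$ and $y_i=z_i/\sqrt n$. Let $G_i$ and $z_f^{(i)}$ be computed with this row set to zero, and put
\[
\beta_i=(1+y_i\T G_iy_i)^{-1},\qquad \bar m=\E\tr G/p,\qquad \bar\beta=(1+\gamma\bar m)^{-1}.
\]
The numbers $|\beta_i|,|\bar\beta|,|\beta|$ are at most $|\zeta|/\operatorname{Im}\zeta$, and $G=G_i-\beta_iG_iy_iy_i\T G_i$. We use the Efron--Stein inequality in the form $\Var X\le\sum_i\E|X-X_i|^2$, where $X_i$ does not depend on $z_i$. Since $|\tr G-\tr G_i|\le1/\operatorname{Im}\zeta$, it gives $\Var(\tr G/n)\le C/n$. Together with \eqref{basic}, this shows that $\E|\beta_i-\bar\beta|^2\le C/n$.

(a) We have $\E|v\T(G-G_i)v'|^2\le C/n^2$, so $\Var(v\T Gv')\le C/n$. Take expectations in
\[
v\T v'+\zeta v\T Gv'=\sum_i\beta_i(v\T y_i)(y_i\T G_iv'),
\]
and replace $\beta_i$ by $\bar\beta$ using the Cauchy--Schwarz inequality. This gives
\[
(\bar\beta-\zeta)\E v\T Gv'=v\T v'+O(n^{-1/2}).
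\]
Averaging over $v=v'=e_j$ shows that $P(\bar m)=O(n^{-1/2})$, where $P(x)=\gamma\zeta x^2+(\zeta+\gamma-1)x+1$. Since $P(m)=0$, we have $P(\bar m)=(\bar m-m)(\gamma\zeta\bar m-1/m)$. The last factor has imaginary part at least $\operatorname{Im}\zeta$. Thus $\bar m-m=O(n^{-1/2})$ and $\E|\beta_i-\beta|^2\le C/n$. Now (a) follows from \eqref{mp}.

(b) Put $t_i=y_i\T G_iz_f^{(i)}$. Then $\E t_i=0$, and $\E|t_i|^4\le C/n^2$ because $\E\|z_f^{(i)}\|^4\le C$. We have
\[
z_f\T Gv-z_f^{(i)\top}G_iv=\beta_i(f_i-t_i)\,y_i\T G_iv .
\]
The second moment of this difference is at most $C(f_i^2/n+1/n^2)$, so $\Var(z_f\T Gv)\le C/n$. The mean is $\sum_if_i\,\E(\beta_i-\beta)y_i\T G_iv=O(\sum_i|f_i|/n)=O(n^{-1/2})$.

(c) Define $t_i'$ from $f'$ in the same way. Then
\[
z_f\T Gz_{f'}-z_f^{(i)\top}G_iz_{f'}^{(i)}=f_if_i'-\beta_i(f_i-t_i)(f_i'-t_i'),
\]
which has second moment $O(n^{-2})$. The mean of $z_f\T Gz_{f'}$ is
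\[
\sum_if_i\,\E\{(1-\beta_i)f_i'+(\beta_i-\beta)t_i'\}=(1-\beta)f\T f'+O(n^{-1/2}),
\]
and \eqref{mp} completes the proof of (c).

(d) Part (a) gives $\|\E g(B)v\|\le Cn^{-1/2}$. Let $\E_i$ denote expectation given $z_1,\dots,z_i$, and define
\[
X_i(N)=-(\E_i-\E_{i-1})\frac1n\operatorname{Re}\int\beta_iG_iNG_iv\,\pi_g(d\zeta).
\]
Then $g(B)v-\E g(B)v=\sum_iX_i(z_iz_i\T)$. Split $z_iz_i\T$ into its diagonal part $N_i$ and its off-diagonal part $N_i'$. For a fixed vector $x$ we have $\E\|N_ix\|^2\le C\|x\|^2$. By orthogonality of martingale differences, $r=\E g(B)v+\sum_iX_i(N_i)$ therefore satisfies $\E\|r\|^2\le C/n$.

It remains to treat $y=\sum_iX_i$, where $X_i=X_i(N_i')$. For fixed $x$ and $x'$, Burkholder's inequality and \eqref{basic} give
\[
\Big\|\sum_{j<l}x_jx_l'z_{ij}z_{il}\Big\|_{L^4}^2\le C\sum_l|x_l'|^2\|z_{il}\|_{L^4}^2\Big\|\sum_{j:\,j<l}x_jz_{ij}\Big\|_{L^4}^2\le C\|x\|^2\|x'\|^2 .
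\]
Applying this conditionally on the other rows, we get $\E_{i-1}(x\T X_i)^4\le C\|x\|^4/n^4$. Consequently, for $Q\succeq0$,
\[
\E_{i-1}X_iX_i\T\preceq Cn^{-2}I,\qquad \E(X_i\T QX_i)^2\le Cn^{-4}(\tr Q)^2 .
\]
Now write
\[
y\T Qy=\sum_i\E_{i-1}X_i\T QX_i+\sum_i(X_i\T QX_i-\E_{i-1}X_i\T QX_i)+2\sum_iX_i\T Q\sum_{l<i}X_l .
\]
The first sum is at most $C\tr Q/n$. The other two are sums of martingale differences, with second moments at most $C(\tr Q)^2/n^3$ and $C\|Q\|_F^2/n^2$. Since $(\tr Q)^2\le p\|Q\|_F^2$ and $p\le Cn$, this proves \eqref{diffuse}.
\end{proof}

Now fix one of the matrices $S_k$, drop the index $k$, and let $Z$ be the noise matrix of the observations it uses. The rows form $q$ classes, where $q=2K$ in the homogeneous case and $q=2$ in the heterogeneous case. In both cases $q/n\le C/p$. Let $f_1,\dots,f_q$ be the normalized class indicators. Up to a positive factor, the sample covariance matrix is
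\[
S=N^{1/2}B^\circ N^{1/2},\qquad N=\Sigma/\sigma^2,\qquad B^\circ=B-\sum_{i\le q}z_{f_i}z_{f_i}\T\succeq0 .
\]
Put $\theta_j=(1+\lambda_j)(1+\gamma/\lambda_j)$. Then
\[
\theta_j-\gamma_\pm=(\lambda_j\mp\sqrt\gamma)^2/\lambda_j,\qquad \theta_i-\theta_j=(\lambda_i-\lambda_j)\{1-\gamma/(\lambda_i\lambda_j)\}.
\]
By regularity there is $\rho>0$, depending only on $C_0$, such that the $\theta_j$ are at distance at least $4\rho$ from each other and from $[\gamma_-,\gamma_+]$. A negative spike forces $\sqrt\gamma\le1-2/C_0$. Let $J=[\gamma_--2\rho,\gamma_++2\rho]$ if there is a negative spike, and $J=[0,\gamma_++2\rho]$ otherwise. Then $J$ contains the support of $F$. Let $\mathcal G$ be the event that the spectra of $B$ and $B^\circ$ lie in $J$.

\begin{lemma}\label{l3}
There are test functions $g_j$ with $\int g_j\,dF=0$ and $\int g_j^2\,dF=1-a_j$, and a variable $R$ with $\E R^2\le C/p$, with the following property. On $\mathcal G$, for a suitable sign of $\wh v_j$,
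\[
\|\wh v_j-\sqrt{a_j}\,v_j-\xi_j\|\le R,\qquad \xi_j=g_j(B)v_j .
\]
\end{lemma}

\begin{proof}
The Marchenko--Pastur transform satisfies $m((1+\lambda)(1+\gamma/\lambda))=-1/(\lambda+\gamma)$ for $\lambda>-1$ with $|\lambda|>\sqrt\gamma$. Differentiating gives $m'(\theta_j)=\lambda_j^2(\lambda_j+\gamma)^{-2}(\lambda_j^2-\gamma)^{-1}$. Choose $g_j$ so that
\[
g_j(x)=\sqrt{a_j(1+\lambda_j)}\,\Big(\frac{\lambda_j+\gamma}{\theta_j-x}-1\Big),\qquad x\in J .
\]
Then $\int g_j\,dF=0$ and $\int g_j^2\,dF=a_j(1+\lambda_j)\gamma/(\lambda_j^2-\gamma)=1-a_j$. Put $y_j=\sqrt{a_j(1+\lambda_j)}\,v_j+\xi_j$ and
\[
R_0^2=\sum_{j,l}(v_l\T\xi_j)^2+\sum_j(\|\xi_j\|^2-1+a_j)^2+\sum_j\sum_{i\le q}(z_{f_i}\T y_j)^2 .
\]
Lemma~\ref{l2}(a,b) gives $\E R_0^2\le Cq/n\le C/p$.

We have $N^{-1}=I-\sum_lb_lv_lv_l\T$ and $\theta_jb_j=\lambda_j+\gamma$. Hence, on $\mathcal G$,
\[
(B^\circ-\theta_jN^{-1})y_j=\theta_j\sum_lb_l(v_l\T\xi_j)v_l-\sum_i(z_{f_i}\T y_j)z_{f_i}.
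\]
This vector has norm at most $CR_0$, because $\sum_iz_{f_i}z_{f_i}\T\preceq B$. Thus $x_j=N^{-1/2}y_j$ satisfies
\[
\|(S-\theta_j)x_j\|+\|x_j-\sqrt{a_j}\,v_j-\xi_j\|+\big|\|x_j\|-1\big|\le CR_0 .
\]
If $R_0$ is below a small constant, $S$ therefore has an eigenvalue within $\rho$ of each $\theta_j$.

Apply the Courant--Fischer principle on the orthogonal complement of the positive spike directions. It shows that the number of eigenvalues of $S$ above $J$ is at most the number of positive spikes. Likewise, the number below $J$ is at most the number of negative spikes. The eigenvalues just found are thus the only ones outside $J$, and they are ordered like the $\lambda_j$. The one near $\theta_j$ belongs to $\wh v_j$, and all others are at distance at least $2\rho$ from $\theta_j$. So the component of $x_j$ orthogonal to $\wh v_j$ has norm at most $CR_0$, which gives the claim with $R=CR_0$. If $R_0$ is not small, the claim holds after enlarging $C$, since $\|\xi_j\|\le C$.
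\end{proof}

\begin{lemma}\label{l4}
With probability tending to one, the events $\mathcal G$ occur for all of $S_1,\dots,S_K$. This holds for every $K$ in the homogeneous case, and under the conditions of Theorem~\ref{t3} in the heterogeneous case.
\end{lemma}

\begin{proof}
We first show that, with probability tending to one, every matrix $B$ involved satisfies
\begin{equation}\label{edge}
\lambda_{\max}(B)\le\gamma_++\rho,\qquad\text{and}\qquad\lambda_{\min}(B)\ge\gamma_--\rho\ \text{ if there is a negative spike}.
\end{equation}
We use three known results. In each, $p/n$ has a positive finite limit, which must be below $1$ for statements about $\lambda_{\min}$, and $\rho>0$ is arbitrary.
\begin{enumerate}
\item[(i)] For independent, standardized, uniformly bounded entries, \eqref{edge} holds with probability tending to one \citep[Theorem~2.10]{BEKYY}.
\item[(ii)] For i.i.d.\ standardized entries with finite fourth moment, $\lambda_{\max}(B)-\gamma_+\to0$ in probability \citep{YBK}.
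\item[(iii)] Truncate the entries in (ii) at $x_p\sqrt p$, where $x_p\to0$ slowly enough, and standardize them again. Then \eqref{edge} fails with probability $o(p^{-l})$ for every $l$ \citep[(1.9a) and (1.9b)]{BS}.
\end{enumerate}
Passing to subsequences, we may assume that $K$ is constant or tends to infinity, and that the pooled ratio converges.

In the homogeneous case, write each entry as a bounded standardized variable plus a centered variable of arbitrarily small variance. Apply (i) to the first part, and (ii) to the second part separately for each law in $\cL$. This proves \eqref{edge} when $\gamma$ has a positive limit. If $\gamma\to0$, first append independent columns until the ratio is a small positive constant, and then use eigenvalue interlacing.

In the heterogeneous case, Assumption~\ref{a6} allows us to take $x_p\to0$ so slowly that, with probability tending to one, no entry in any domain exceeds $x_p\sqrt p$ in absolute value. Standardizing the truncated entries shifts $Z/\sqrt n$ by $O(x_p^{-3}/p)=o(1)$ in norm and rescales it by $1+o(1)$. The bound in (iii) is uniform over the domains, because $\cL$ is finite and the ratios lie in a compact set. A union bound over $K\le p$ domains gives \eqref{edge}.

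Since $0\preceq B^\circ\preceq B$, it remains to show that $B^\circ\succeq x_0I$, with $x_0=\gamma_--2\rho$, when there is a negative spike. Under \eqref{edge} this is equivalent to
\[
\big(z_{f_i}\T(B-x_0)^{-1}z_{f_l}\big)_{i,l\le q}\preceq I .
\]
Suppose that $q$ is bounded. Apply Lemma~\ref{l2}(c) to a test function equal to $1/(x-x_0)$ on $[\gamma_--\rho,\gamma_++\rho]$. The deterministic approximation of the matrix is $(1-\beta(x_0))I$, and $\beta(x_0)\ge c$ because $0<m(x_0)\le1/(2\rho)$. By Chebyshev's inequality, the additional failure probability is $O(1/p)$ for each $S_k$, and $K/p\to0$. If instead $q\to\infty$, then
\[
\E\|B-B^\circ\|_F^2=\sum_{i,l}\E(z_{f_i}\T z_{f_l})^2\le C(qp^2+q^2p)/n^2\le C(1/q+1/p)\to0 ,
\]
and the claim follows from \eqref{edge}.
\end{proof}

Let $\Xi$ be the matrix whose columns are all the vectors $\xi_{j,k}$, $\delta_k$, $\eta_{k,+}$ and $\eta_{k,-}$. In the homogeneous case $\xi_{j,k}$ does not depend on $k$ and is listed once. Let $\Gamma$ be diagonal, with corresponding entries $1-a_{j,k}$, $\alpha_k^2$ and $\sigma_k^2p/n_{k,\pm}$. Let the columns of $W$ be an orthonormal basis of the span of $\bar\mu$ and all $v_{j,k}$. Both $\Xi$ and $W$ have at most $CK$ columns.

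\begin{lemma}\label{l5}
If $K\le p$, then $\|\Xi\T\Xi-\Gamma\|+\|W\T\Xi\|=O_p(\varrho)$.
\end{lemma}

\begin{proof}
We first note that, for any deterministic unit vector $v$,
\begin{equation}\label{entry}
\text{every entry of $\Xi\T\Xi-\Gamma$ and of $v\T\Xi$ has second moment at most $C/p$.}
\end{equation}
For products of $\xi_j$ with $v$, or with another $\xi_l$ from the same sample, this is Lemma~\ref{l2}(a). If a class of size $n'$ with normalized indicator $f$ belongs to that sample, its vector $\eta$ equals $\sqrt{n/n'}\,\Sigma^{1/2}z_f$. Lemma~\ref{l2}(b) then applies to $\xi_j\T\eta$, since $\Sigma^{1/2}-\sigma I$ has bounded rank and $\|\xi_j\|\le C$. The remaining entries are covered by independence and \eqref{basic}.

In the homogeneous case, \eqref{entry} shows that the entries involving the boundedly many $\xi_j$ have total Frobenius norm $O_p(\varrho)$. We may therefore delete those columns. In the heterogeneous case, Lemma~\ref{l2}(d) replaces each $\xi_{j,k}$ by a diffuse vector and changes $\Xi$ by $O_p(\varrho)$ in Frobenius norm. In either case we obtain a matrix $Y=(Y_1,\dots,Y_K)$ with independent blocks, each having at most $C$ diffuse columns.

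Split $Y$ into at most $C$ submatrices with independent columns. Lemma~\ref{l1} gives $\E\|Y\|^2\le C$ and $\E\|W\T Y\|^2\le C\varrho^2$. In particular, the replacement changes the Gram matrix by $O_p(\varrho)$. The $K$ diagonal blocks of $\Xi\T\Xi-\Gamma$ have total Frobenius norm $O_p(\varrho)$ by \eqref{entry}.

For the off-diagonal blocks we use decoupling. For $\mathcal I\subset\{1,\dots,K\}$, let $Y_{\mathcal I}$ be $Y$ with the blocks outside $\mathcal I$ set to zero. The block off-diagonal part of $Y\T Y$ equals $4\avg_{\mathcal I}Y_{\mathcal I}\T Y_{\mathcal I^c}$, where the average is over all subsets. Conditioning on $Y_{\mathcal I}$ and applying Lemma~\ref{l1} gives
\[
\E\|Y_{\mathcal I}\T Y_{\mathcal I^c}\|^2\le C\varrho^2\,\E\|Y\|^2\le C\varrho^2 .\qedhere
\]
\end{proof}

We can now prove Theorems~\ref{t1}(a) and~\ref{t3}. Both $\Err$ and $\cE$ are invariant under positive scaling of $(w,t)$, so we assume $w\T Aw=1$. All $O_p$ terms are uniform over such $w$. By \eqref{uA}, $\|w\|+\|h(w)\|\le C$.

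We work on the event of Lemma~\ref{l4}. Lemma~\ref{l5} gives $\max_k\|\eps_k\|=O_p(1)$. Hence Lemma~\ref{l3} and \eqref{entry} give
\[
\sum_{k,j}\Big\{\|\wh v_{j,k}-\sqrt{a_{j,k}}\,v_{j,k}-\xi_{j,k}\|^2+(\wh v_{j,k}\T\bar\mu-\sqrt{a_{j,k}}\,m_{j,k})^2+(\wh v_{j,k}\T\eps_k)^2\Big\}=O_p(\varrho^2).
\]
Since $\wh\Sigma_k^{-1}=\sigma_k^{-2}(I-\sum_jb_{j,k}\wh v_{j,k}\wh v_{j,k}\T)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{expand}
M(w)\bar\mu=h(w)+\Xi\chi_1+O_p(\varrho),\qquad \wh d(w)=h(w)+\Xi\chi_1+\Xi\chi_2+O_p(\varrho).
\end{equation}
Here $\chi_1$ and $\chi_2$ are the coefficient vectors in
\[
\Xi\chi_1=-\sum_{k,j}w_k\sigma_k^{-2}b_{j,k}\sqrt{a_{j,k}}\,m_{j,k}\,\xi_{j,k},\qquad \Xi\chi_2=\sum_kw_k\sigma_k^{-2}\eps_k .
\]
They have disjoint supports, $\chi_1\T\Gamma\chi_1=\Omega(w)$, and $\chi_2\T\Gamma\chi_2=\sum_kw_k^2\nu_k/\sigma_k^4$. Both have bounded norm. This is immediate except for $\chi_1$ in the homogeneous case. There $1-a_jb_j\ge c$, so
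\begin{equation}\label{sumw}
\Big|\sum_kw_k\Big|\,\|\bar\mu\|\le C\|h(w)\|\le C .
\end{equation}

The vectors $\bar\mu$, $h(w)$, $\Sigma_Kh(w)$ and $v_{j,K}$ lie in the range of $W$. The vectors $\delta_K$ and $\eta_{K,\pm}$ are columns of $\Xi$. Lemma~\ref{l5} and \eqref{expand} therefore give
\begin{equation}\label{UTV}
U(w)=u\T w+O_p(\varrho),\qquad T(w)=w_K\Delta_K+O_p(\varrho),\qquad V(w)=w\T Aw+O_p(\varrho).
\end{equation}
The function $\Phi$ is Lipschitz, and $\sup_x|\Phi(sx)-\Phi(x)|\le C|s-1|$ for $s\ge1/2$. Substituting \eqref{UTV} into \eqref{err} proves $D_p=O_p(\varrho)$.

For Theorem~\ref{t1}(b), first fix a deterministic $w$ with $w\T Aw=1$. Lemmas~\ref{l2}--\ref{l4} apply for every $K$, and
\[
\wh d(w)=\wh\Sigma_K^{-1}\Big\{\Big(\sum_kw_k\Big)\bar\mu+\sum_kw_k\delta_k+\Sigma_K^{1/2}Z\T f\Big\},\qquad \|f\|^2=\frac1p\sum_kw_k^2\tau_k ,
\]
for a deterministic $f$. The first vector in braces is bounded by \eqref{sumw}. Lemma~\ref{l2}(b) gives $\xi_j\T Z\T f=O_p(p^{-1/2})$. The five vectors $\sum_kw_k\delta_k$, $Z\T f$, $\delta_K$ and $\Sigma_K^{-1/2}\eta_{K,\pm}$ form a matrix with independent centered rows, whose entries have fourth moments $O(p^{-2})$. Their inner products are thus within $O_p(p^{-1/2})$ of their expectations, and their inner products with deterministic unit vectors and with the $\xi_j$ are $O_p(p^{-1/2})$. Lemma~\ref{l3} and the computation above, now with boundedly many columns, give \eqref{UTV} with $p^{-1/2}$ in place of $\varrho$. The forms $U,T$ are linear and $V$ is quadratic. Applying this result to an $A$-orthonormal basis of $\mathcal W_p$ and to its pairwise sums makes it uniform over $\mathcal W_p$. \qed

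\subsection{Proofs of Theorems~\ref{t2} and~\ref{t4}}

We keep the normalization $w\T Aw=1$ and first show that, uniformly in $w$,
\begin{equation}\label{plug}
\wh u\T w=u\T w+O_p(\varrho),\qquad w\T\wh Aw=w\T Aw+O_p(\varrho).
\end{equation}
Write $M=M(w)=sI-L$, where $s=\sum_kw_k/\sigma_k^2$. Then $|s|\le C\sqrt K$ and $\|Lx\|^2\le C\sum_{k,j}(\wh v_{j,k}\T x)^2$. Lemma~\ref{l3}, \eqref{entry} and $\max_l\|\eps_l\|=O_p(1)$ give
\begin{equation}\label{Leps}
\avg_l\|L\eps_l\|^2=O_p(\varrho^2),\qquad \avg_l(\wh v_{j,K}\T\eps_l)^2=O_p(1/p).
\end{equation}
Let $\bar\eps=\avg_l\eps_l$, so that $\|L\bar\eps\|=O_p(\varrho)$ by convexity. The $\eps_l$ are independent and centered, with covariance matrices of norm at most $C/p$. Hence
\begin{equation}\label{ustat}
\avg_{k\ne l}\eps_k\T\eps_l=O_p(K^{-1}p^{-1/2}).
\end{equation}
The vector $\sqrt K\bar\eps$ is $\Xi$ times a bounded vector whose support is disjoint from that of $\chi_1$. By \eqref{expand} and Lemma~\ref{l5},
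\begin{equation}\label{cross}
\sqrt K\|\bar\eps\|=O_p(1),\qquad \sqrt K\,\bar\eps\T M\bar\mu=O_p(\varrho).
\end{equation}
The same lemma, applied to $\wh\nu_k=(\bar\mu+\eps_k)\T(\eps_k-\avg_{l:\,l\ne k}\eps_l)$, gives $\max_k|\wh\nu_k-\nu_k|=O_p(\varrho)$. Now
\[
\cA(M)=\bar\mu\T M\bar\mu+2\bar\eps\T M\bar\mu+\avg_{k\ne l}\eps_k\T(s\eps_l-L\eps_l)=\bar\mu\T h(w)+O_p(\varrho),
\]
which proves the first half of \eqref{plug}.

Next,
\[
\cA(M^2)=\|M\bar\mu\|^2+2(M\bar\mu)\T M\bar\eps+\frac{K\|M\bar\eps\|^2-\avg_l\|M\eps_l\|^2}{K-1}.
\]
The first term is $\|h(w)\|^2+\Omega(w)+O_p(\varrho)$. The second is $O_p(\varrho)$ by \eqref{Leps} and \eqref{cross}. In the third, both $\|s\bar\eps\|^2$ and $K^{-1}\avg_l\|s\eps_l\|^2$ are $O_p(1)$, so \eqref{Leps} lets us replace $M$ by $sI$ at a cost of $O_p(\varrho)$. That term then becomes $s^2\avg_{k\ne l}\eps_k\T\eps_l$, which is $O_p(p^{-1/2})$ by \eqref{ustat}.

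Fix a target spike $j$ and omit its indices from $a,b,v,\wh v$. The matrix $M_j(w)$ has the form $s'I-L'$, with the same bounds as $s$ and $L$. By \eqref{Leps}, $\avg_l(\wh v\T M_j(w)\eps_l)^2=O_p(\varrho^2)$. We claim that
\begin{equation}\label{claim}
\wh v\T M_j(w)\bar\mu=\sqrt a\,v\T h(w)+O_p(\varrho).
\end{equation}
For the indices $k$ at which a substitution was made,
\[
\sigma_K^{-2}(1-ab)\,\wh v\T\bar\mu=\sqrt a\,v\T h_k+O_p(p^{-1/2}),
\]
with the same remainder for each, and $\sum_k|w_k|\le C\sqrt K$. This settles the homogeneous case. In the heterogeneous case, let $w'$ be $w$ with its last entry set to zero, and note that $w'^{\top}Aw'\le C$. The remaining term is $\wh v\T M(w')\bar\mu$. The column $\xi_{j,K}$ does not occur in the expansion \eqref{expand} for $w'$, so Lemmas~\ref{l3} and~\ref{l5} show that this term is $\sqrt a\,v\T h(w')+O_p(\varrho)$. This proves \eqref{claim}, and hence
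\[
\cA\big(M_j(w)\wh v\wh v\T M_j(w)\big)=a\,(v\T h(w))^2+O_p(\varrho).
\]
Since $a\ge c$, summing over $j$ gives the second half of \eqref{plug}.

Write $U(w)=\mathbf U\T w$ and $V(w)=w\T\mathbf Vw$, and change coordinates so that $A=I$. Then $\|u\|$ is bounded above and away from zero. By \eqref{UTV} and \eqref{plug}, the norms of $\mathbf U-u$, $\wh u-u$, $\mathbf V-I$ and $\wh A-I$ are all $O_p(\varrho)$. So $\wh A$ is positive definite with probability tending to one, and both $\wh w$ and $\mathbf V^{-1}\mathbf U$ equal $u+O_p(\varrho)$. The angle $\phi$ between these two vectors in the $\mathbf V$ inner product is therefore $O_p(\varrho)$. With $r_*=(\mathbf U\T\mathbf V^{-1}\mathbf U)^{1/2}$, we obtain
\[
\frac{U(\wh w)}{\sqrt{V(\wh w)}}=r_*\cos\phi=r_*+O_p(\varrho^2),\qquad \frac{2\wh t-T(\wh w)}{\sqrt{V(\wh w)}}=O_p(\varrho).
\]
Since $\{\Phi(x+y)+\Phi(x-y)\}/2=\Phi(x)+O(y^2)$, it follows that $\Err(\wh w,\wh t)=\Phi(-r_*/2)+O_p(\varrho^2)$.

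If $U(w)>0$, then \eqref{err} is minimized at $2t=T(w)$. Otherwise it is at least $1/2$. Thus $\inf_{w,t}\Err(w,t)=\Phi(-r_*/2)$, which proves the first bound in \eqref{regret}. The second follows because $|\inf\Err-\cE^*|\le D_p$. \qed

\subsection{Proof of Proposition~\ref{p1}}

Put $r^2=\bar\mu\T\Sigma_K^{-1}\bar\mu+\alpha_K^4/(\sigma_K^2\nu_K)$. The Cauchy--Schwarz inequality in \eqref{uA} gives $u\T A^{-1}u\le r^2$, so $r$ is bounded away from zero. By \eqref{basic} and independence, $\wh\nu_K=\nu_K+o_p(1)$, and hence $\widetilde w_K=\alpha_K^2/\nu_K+o_p(1)$.

The pooled ratio is $O(1/K)$, so $a_{j,K}\to1$. Since $\sum_k\widetilde w_k=1$, we get $h(\widetilde w)=\Sigma_K^{-1}\bar\mu+o(1)$ and $\Omega(\widetilde w)=o(1)$. Also $\sum_{k<K}\widetilde w_k^2=o_p(1)$. Thus $u\T\widetilde w$ and $\widetilde w\T A\widetilde w$ both equal $r^2+o_p(1)$, and
\[
\cE^*\le\cE(\widetilde w,\widetilde w_K\Delta_K/2)=\Phi(-r/2)+o_p(1)\le\cE^*+o_p(1).
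\]
Finally, $\widetilde w$ lies in the span of $e_K$ and $(1,\dots,1)\T$, to which Theorem~\ref{t1}(b) applies. \qed

\subsection{Proof of Theorem~\ref{t5}}

(a) In $\mathcal M_0$ we have $\wh d(w)=\sum_kw_k\wh\mu_k$. If $w_K=0$, then $u\T w=0$, and so $\cE(w,t)=1/2$ for all $t$. Let $\Pi$ be the projection onto the span of $\wh\mu_1,\dots,\wh\mu_{K-1}$. These vectors are independent and have densities, so $\Pi$ has rank $d=\min\{K-1,p\}$ almost surely. It is independent of $\mu_K$. Choose $w$ with $w_K=0$ and $\wh d(w)=\Pi\mu_K$, and take $2t=T(w)$. Then $\Err(w,t)=\Phi(-\|\Pi\mu_K\|/2)$ and $p\|\Pi\mu_K\|^2\sim\chi^2_d$. The claim follows because $\PP(\chi_d^2\ge c'd)\ge3/4$ for an absolute $c'>0$ and all $d\ge1$.

(b) Choose $x>0$ and a law in $\cL$ for which $Kp^2\PP(|z|>x\sqrt p)$ is bounded below along a subsequence, and work along it. Use this law in every domain, and set
\[
\alpha_k=0,\qquad \bar\mu=\Lambda e_1,\qquad n_{k,\pm}=\lceil p/(2\gamma)\rceil,\qquad \Sigma_k=I+\lambda e_1e_1\T,\qquad \lambda=2\sqrt\gamma .
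\]
Let $a,b,\theta$ be the constants attached to $(\lambda,\gamma)$. Since $\theta=\gamma+\frac52\sqrt\gamma+1$, we can fix $\gamma\ge1$ so large that $\theta+2<(1+x^2/2)\gamma$. The number $\Lambda\ge1$ is chosen last, and the constants below do not depend on it. By Chebyshev's inequality and $K=o(p)$, all $\|\eta_{k,\pm}\|$ are at most $C$ with probability tending to one.

Considering rows with exactly one entry larger than $x\sqrt p$ in absolute value, and using the law of large numbers for the other entries, we get
\[
\PP\{\|z_i\|^2\ge(1+x^2/2)p\}\ge(1-o(1))\,p\,\PP(|z|>x\sqrt p).
\]
The sources contain at least $cKp$ independent rows. So, with probability bounded away from zero, some source $k$ contains such a row. Centering changes that row by $O(1)$, and $\Sigma_k\succeq I$. The largest eigenvalue $\ell$ of its matrix $S$ is therefore at least $\theta+1$ for large $p$. We show that the corresponding eigenvector $\wh v$ satisfies $e_1\T\wh v=o_p(1)$.

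Let $g$ be a test function equal to $1$ near $[0,\gamma_+]$ and to $0$ above $\theta$, and put $g_\ell(s)=g(s)/(s-\ell)$. The family $\{\ell g_\ell:\ell\ge\theta+1\}$ is totally bounded in the supremum norm. Apply Lemma~\ref{l2}(a,b) on a finite net and take a union bound over the $o(p)$ domains. Uniformly over the domains and over $\ell\ge\theta+1$, this gives
\[
\ell e_1\T g_\ell(B)e_1=\ell m(\ell)+o_p(1),\qquad z_{f_i}\T g_\ell(B)e_1=o_p(1),\qquad \|e_1-g(B)e_1\|=o_p(1).
\]
The last estimate uses the test function $2g-g^2$. The vector $y=\Sigma_k^{1/2}\wh v$ satisfies
\[
(B-\ell)y=-\ell b\,y_1e_1+\sum_i(z_{f_i}\T y)z_{f_i}.
\]
Multiplying by $e_1\T g_\ell(B)$ gives $\{1+b\ell m(\ell)\}y_1=o_p(1)$. The factor in braces is strictly increasing in $\ell$ and vanishes at $\theta$. Hence $e_1\T\wh v=o_p(1)$.

Take $w=e_k$ and $2t=(1-ab/2)\Lambda^2$. On the event just described,
\[
U(w)\ge(1-o_p(1))\Lambda^2-C\Lambda,\qquad |T(w)|\le C\Lambda,\qquad V(w)\le C\Lambda^2 .
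\]
In contrast, $u\T w=(1-ab)\Lambda^2$ and $w\T Aw\le C\Lambda^2$. For large $\Lambda$ it follows that $\Err(w,t)\le\Phi(-c\Lambda)$, while $\cE(w,t)\ge\Phi(c\Lambda)/2$. The difference exceeds $1/4$ once $\Lambda$ is large enough. \qed

\subsection{Proof of Theorem~\ref{t6}}

(a) Given the training data, $\mu_K$ has the law $N(\wh\mu_K/2,I/(2p))$. Let $\Pi$ be the projection onto the span of $\wh\mu_1,\dots,\wh\mu_K$, which has rank $K$. Then $\inf_{w,t}\Err(w,t)=\Phi(-\|\Pi\mu_K\|/2)$. Let $d$ be the unit vector along $\wh d(\check w)$, or along $\wh\mu_K$ if $\wh d(\check w)=0$. Then $\Err(\check w,\check t)\ge\Phi(-|d\T\mu_K|/2)$.

The event $\|\mu_K\|\le2$ has probability tending to one. On it, the regret is at least an absolute constant times
\[
\|\Pi\mu_K\|^2-(d\T\mu_K)^2=\|(\Pi-dd\T)\mu_K\|^2 .
\]
The projection $\Pi-dd\T$ has rank $K-1$ and is determined by the data. Conditionally on the data, the right side is therefore a noncentral $\chi^2_{K-1}$ variable divided by $2p$. It stochastically dominates the central one, and the claim follows as in Theorem~\ref{t5}(a).

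(b) In this part $C$ is an absolute constant. Take $\sigma_k=1$, $\alpha_k=0$ and $\mu_{\pm,k}=\pm e_1/2$, so that $\bar\mu=e_1$. Every source has $n_{k,\pm}=p$. Let $q=\lfloor\kappa p/3\rfloor$. For $j=2,\dots,q+1$, two sources $(j,\pm)$ have a single spike of strength $3$ in the direction $(e_1\pm e_j)/\sqrt2$. Let $a,b$ be the constants of this spike. The other sources have covariance matrix $I$. For a constant $\lambda\ge2$ to be chosen, the target has
\[
n_{K,\pm}=\lceil2p/\lambda^2\rceil,\qquad \Sigma_K=I+xx\T,\qquad x=e_1+\sqrt{\lambda-1}\,\vartheta .
\]
The family is indexed by $\vartheta\in\{0\}\times\{\pm(p-1)^{-1/2}\}^{p-1}$. The target spike is $\lambda\ge2\sqrt{\gamma_K}$, so the assumptions hold with a $C_0$ that depends only on $\lambda$.

\emph{Good weights.} We have $h_{j,\pm}=e_1-ab(e_1\pm e_j)/2$. Let $\vartheta'$ be the restriction of $\vartheta$ to the coordinates $2,\dots,q+1$, and put $s=(p-1)/(q\sqrt{\lambda-1})$. Set
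\[
w_{j,\pm}=\frac1{q(2-ab)}\pm\frac{s\vartheta_j}{ab},
\]
and let all other weights be zero. Then
\[
h(w)=e_1-s\vartheta',\qquad x\T h(w)=0,\qquad \|s\vartheta'\|^2+\|w\|^2\le C/(\kappa\lambda)+o(1).
\]
Hence $u\T w=1$ and $w\T Aw\le1+C/(\kappa\lambda)+o(1)$, so
\begin{equation}\label{good}
\cE(w,0)\le\Phi(-1/2)+C/(\kappa\lambda)+o(1).
\end{equation}

The actual error obeys the same bound. For a source with spike direction $v$, rotation invariance gives $\E\wh v\wh v\T=a'vv\T+a''(I-vv\T)$, with the same $a',a''$ for all such sources. Here $a''\le1/(p-1)$, and $a'\to a$ by Lemmas~\ref{l2}--\ref{l4} applied to one domain. Gaussian sample means are independent of $S_k$, so $\E\wh d(w)=h(w)+o(1)$. The same lemmas show that $\Var(y\T\wh\Sigma_k^{-1}\wh\mu_k)\to0$, uniformly over unit vectors $y$ and these sources. By independence of the domains, $e_1\T\wh d(w)\to1$, $x\T\wh d(w)\to0$ and $T(w)\to0$ in probability, and
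\[
\E\|\wh d(w)-e_1\|^2\le\|s\vartheta'\|^2+C\|w\|^2+o(1).
\]
Thus \eqref{good} also holds for $\E\Err(w,0)$. Choose $\lambda$ so that $C/(\kappa\lambda)<1/400$.

\emph{Lower bound.} Draw $\vartheta$ uniformly, and consider a linear classifier with data-dependent direction $d$. If $d_1\le0$, its error is at least $1/2$. Otherwise, scale it to $d=e_1+y$ with $y\perp e_1$. Let $\Theta=(\vartheta\T y)^2/\|y\|^2$, with $\Theta=0$ if $y=0$ or $d_1\le0$. When $d_1>0$, minimizing over the length of $y$ gives
\[
d\T\Sigma_Kd=1+\|y\|^2+\big(1+\sqrt{\lambda-1}\,\vartheta\T y\big)^2\ge1+\frac1{1+\lambda\Theta}.
\]
For $0\le r\le1$ we have $\Phi(-1/(2\sqrt{1+r}))\ge\Phi(-1/2)+r/20$. In all cases, and for every intercept, the error is therefore at least $\Phi(-1/2)+1/\{20(1+\lambda\Theta)\}$.

Let $P$ be the joint law of $\vartheta$ and the data. Let $Q$ be the joint law in which the data are instead generated with $\Sigma_K=I$, independently of $\vartheta$. Then
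\[
\mathrm{KL}(P\,\|\,Q)=n_K\{\lambda-\log(1+\lambda)\}/2\le n_K\lambda/2 .
\]
Under $Q$ and given the data, $(p-1)\Theta$ is zero or the square of a normalized Rademacher sum. So $\E_Q\exp\{(p-1)\Theta/4\}\le\sqrt2$. The Donsker--Varadhan inequality gives
\[
\lambda\,\E_P\Theta\le\frac{4\lambda}{p-1}\Big(\frac{n_K\lambda}2+\log\sqrt2\Big)=8+o(1).
\]
By Jensen's inequality, $\E_P(1+\lambda\Theta)^{-1}\ge1/10$ for large $p$. The expected error, averaged over $\vartheta$, is thus at least $\Phi(-1/2)+1/200$. \qed

\end{document}
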